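\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\wh}{\widehat}
\newcommand{\regsq}{\mathbf{Reg}_{\mathsf{Sq}}}
\newcommand{\regcb}{\mathbf{Reg}_{\mathsf{CB},\tau}}
\newcommand{\smth}{\mathsf{Smooth}_\tau}
\newcommand{\capped}{\textsf{CappedIGW}}

\title{A Pointwise Proof of the Smooth Regret Bound for \capped}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \capped{} algorithm of Rucker, Zhu and Mineiro attains near-optimal smooth regret for contextual bandits with infinitely many actions, and logs data that can be importance-weighted. Its analysis passes through a $\chi^2$ change of measure and a decomposition into three integrals. We prove the same theorem, with the same algorithm and tuning, without either step. The one-round bound is the integral of a single inequality between real numbers, which has two cases of one line each. We also shorten the proof that the algorithm's threshold can be found by sampling, and remove a logarithmic term from the sample size.
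\end{abstract}

\section{Introduction}

Well begun is half done. The analysis of a reduction from contextual bandits to regression must dispose of two objects that the learner does not know, the true loss function and the comparator. Its length depends on which of them goes first.

The main theorem of \citet{rzm} is a case in point. Their algorithm, \capped, competes with every distribution over actions whose density is at most $\tau$. It has regret $O(\sqrt{T\tau\,\regsq(T)})$, where $\regsq(T)$ is the regret of a regression oracle. Their proof removes the loss function first. This leaves a likelihood ratio between the comparator and the learner, and most of the remaining work goes into controlling that ratio.

In this paper we remove the comparator first. Once losses are measured from the threshold that the algorithm already uses, the worst comparator density at each action is either zero or the cap. Each possibility is settled by one use of the AM--GM inequality, and no likelihood ratio appears.

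\paragraph{Contributions.}
\begin{enumerate}
\item In Section~\ref{sec:new}, we give a new proof of the regret bound of \citet[Theorem~1]{rzm}. The complete argument occupies Appendices~\ref{app:one} and~\ref{app:finish} and relies on no outside result.
\item In Section~\ref{sec:impl}, we give a shorter proof of their Theorem~2, which shows how to meet the hypothesis of the regret bound by sampling. The sample size falls from $O(\tau\log((\tau+\gamma)/\delta))$ to $O(\tau\log(2/\delta))$, where $\gamma$ is the exploration parameter and $\delta$ the failure probability. The first proof does not depend on this one.
\end{enumerate}

\section{Problem Setting}

The setting is that of \citet{rzm}. A reader who knows it can go to Section~\ref{sec:new}.

\paragraph{Notation.} We write $s_+=\max(s,0)$. The action space $\cA$ carries a base probability measure $\mu$, and densities are taken with respect to $\mu$. All functions are assumed measurable.

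\subsection{Contextual Bandits: Reduction to regression}

In each round $t=1,\dots,T$, the learner sees a context $x_t\in\cX$, forms a distribution $P_t$ on $\cA$, draws $a_t\sim P_t$, and observes a loss $\ell_t(a_t)\in[0,1]$. Let $\cH_t$ denote everything determined before $a_t$ is drawn, including $x_t$ and $P_t$. Given $\cH_t$, the action $a_t$ and the loss function $\ell_t$ are drawn independently. Mean losses are modeled by a class $\cF$ of functions $\cX\times\cA\to[0,1]$.

\begin{assumption}[Realizability]\label{asm:real}
Some $f^\star\in\cF$ satisfies $\E[\ell_t(a)\mid\cH_t]=f^\star(x_t,a)$ for all $t$ and $a$.
\end{assumption}

\subsection{Smoothed Regret}

For $\tau\ge1$, let $\cQ_\tau$ be the set of probability measures on $\cA$ having a density bounded by $\tau$. Following \citet{zm}, the benchmark and the smooth regret are
\[
\smth(x)=\inf_{Q\in\cQ_\tau}\E_{a\sim Q}[f^\star(x,a)],
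\qquad
\regcb(T)=\E\sum_{t=1}^T\bigl(f^\star(x_t,a_t)-\smth(x_t)\bigr).
\]

\subsection{Computational Oracles}

\paragraph{The regression oracle.} Before $P_t$ is formed, an online regression oracle supplies a predictor $\wh f_t:\cX\times\cA\to[0,1]$. At the end of the round it receives $(x_t,a_t,\ell_t(a_t))$. Its square-loss regret is
\[
S=\sum_{t=1}^T\bigl(\wh f_t(x_t,a_t)-\ell_t(a_t)\bigr)^2-\inf_{f\in\cF}\sum_{t=1}^T\bigl(f(x_t,a_t)-\ell_t(a_t)\bigr)^2 .
\]

\begin{assumption}\label{asm:oracle}
There is a number $\regsq(T)>0$ such that $\E[S]\le\regsq(T)$, however the oracle's inputs are adaptively chosen.
\end{assumption}

\citet{rzm} require this bound on the expectation to hold with probability $1-\delta$, and take $\delta=1/T$. If the expectation is over all randomness, the bound is a deterministic statement, namely Assumption~\ref{asm:oracle}. Appendix~\ref{app:fail} treats the readings in which the oracle can really fail.

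\paragraph{The sampling oracle.} The learner can draw independent actions from $\mu$. This matters only in Section~\ref{sec:impl}.

\section{Algorithm and Analysis}

\subsection{Background: \capped}

The algorithm has an exploration parameter $\gamma>0$. In round $t$ it observes $x_t$, obtains $\wh f_t$, and chooses a threshold $\beta_t\in\mathbb{R}$. It then draws $a_t$ from the density
\begin{equation}\label{eq:density}
\frac{dP_t}{d\mu}(a)=\frac{\kappa_t\tau}{1+\gamma\bigl(\wh f_t(x_t,a)-\beta_t\bigr)_+}
\end{equation}
and updates the oracle. Here $\kappa_t$ is the constant that makes the density integrate to one.

\paragraph{The existing proof.} Fix a round and drop $t$ and $x_t$ from the notation. The aim is to show that, when $\kappa\ge1$, every $Q\in\cQ_\tau$ satisfies
\begin{equation}\label{eq:round}
\E_P[f^\star]-\E_Q[f^\star]\le\frac{\kappa\tau}{\gamma}+\frac{\gamma}{4}\,\E_P\bigl[(\wh f-f^\star)^2\bigr].
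\end{equation}
This is a bound on the Decision-Estimation Coefficient of \citet{fkqr}. \citet[Appendix~B]{rzm} reach it in two stages.
\begin{itemize}
\item \textbf{A change of measure.} They check that $Q\ll P$ and apply a lemma of \citet{zm} to eliminate $f^\star$. It then remains to bound $\E_P[\wh f]-\E_Q[\wh f]+\gamma^{-1}\E_P[(dQ/dP-1)^2]$.
\item \textbf{A decomposition.} They expand the $\chi^2$ term, split $\wh f-\beta$ into its positive and negative parts, and regroup the result as three integrals and a constant. Each integral needs its own estimate.
\end{itemize}

\subsection{New Approach: A pointwise inequality}\label{sec:new}

Let $p$ and $q$ be the densities of $P$ and $Q$, and put
\[
K=\kappa\tau,\qquad u=\gamma(\wh f-\beta),\qquad v=\gamma(f^\star-\beta).
\]
After multiplication by $\gamma$, the bound \eqref{eq:round} is the $\mu$-integral of
\begin{equation}\label{eq:point}
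(p-q)\,v\le K+\tfrac14\,p\,(u-v)^2 .
\end{equation}
Our observation is that \eqref{eq:point} holds at every action. To see why, compare the \emph{true} loss with the threshold.
\begin{itemize}
\item If $v\ge0$, the worst case is $q=0$. The learner pays $pv$, whose predicted value $pu$ is below $K$.
\item If $v<0$, the worst case is $q=K$. The learner falls short of that density by $pu_+$, and so pays $pu_+|v|$. This is nonzero only when the prediction and the truth lie on opposite sides of the threshold, and then the squared error covers it.
\end{itemize}
Integrating and summing over rounds gives the theorem.

\begin{theorem}[{\citealp[Theorem~1]{rzm}}]\label{thm:regret}
Let Assumptions~\ref{asm:real} and~\ref{asm:oracle} hold, let $\tau\ge1$, and suppose the thresholds are chosen so that $1\le\kappa_t\le\kappa_\infty$ in every round. With $\gamma=\sqrt{8T\kappa_\infty\tau/\regsq(T)}$, \capped{} satisfies
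\[
\regcb(T)\le\sqrt{4\,T\tau\kappa_\infty\regsq(T)} .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:regret}. \end{proof}

The proof gives $9/8$ in place of $4$; this slack is also present in the original calculation. The hypothesis $\kappa_t\ge1$ is used once, to ensure that $q\le K$.

\subsection{Efficient Implementation}\label{sec:impl}

To apply Theorem~\ref{thm:regret} with a constant $\kappa_\infty$, the learner must find a suitable threshold. Fix a round and define
\[
g(a;\beta)=\frac{\tau}{1+\gamma(\wh f(a)-\beta)_+},\qquad z(\beta)=\E_{a\sim\mu}[g(a;\beta)],
\]
so that $\kappa=1/z(\beta)$. Let $z_n(\beta)$ be the average of $g(\cdot\,;\beta)$ over $n$ independent draws from $\mu$, with the same draws used for all $\beta$.

\citet[Theorem~2]{rzm} achieve $\kappa_\infty=24$ by bounding the growth rate of $z_n$, placing a grid on the range of $\beta$, and taking a union bound over the grid. Since $z$ and $z_n$ are monotone, two points are enough.

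\begin{theorem}\label{thm:sample}
Let $\delta\in(0,1)$ and $n\ge18\tau\ln(2/\delta)$. There is always a $\beta$ with $z_n(\beta)\in[\frac12,\frac23]$. With probability at least $1-\delta$, every such $\beta$ has $z(\beta)\in[\frac14,1]$, that is, $1\le\kappa\le4$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:sample}. \end{proof}

Such a $\beta$ can be found without further samples by bisection, because $z_n$ is continuous, $z_n(-2\tau/\gamma)<\frac12$, and $z_n(1)=\tau\ge1$.

\section{Additional Related Work}

\paragraph{Inverse gap weighting with finitely many actions.} The sampling rule originates with \citet{al}, and the reduction to online regression with \citet{fr20}. The textbook analysis \citep[Proposition~4.3]{fr23} splits the regret into an exploration cost, an on-policy error, and an error at the best action. Trading a linear error for a squared one by AM--GM comes from this line of work. So does the summation over rounds in Appendix~\ref{app:finish}, which is the same as in \citet{rzm}.

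\paragraph{Large action spaces with smooth regret.} Smoothed benchmarks were studied by \citet{klsz}, and the version used here is due to \citet{zm}. \citet{qz} arrive at a density of the form \eqref{eq:density} with $\kappa_t=1$ through a barrier-regularized optimization problem. They bound a complexity measure for offline regression using the ratio $q/p$, and a general comparison theorem then bounds the Decision-Estimation Coefficient. \citet{yqz} prove first-order regret bounds for a rule that keeps an atom at the greedy action. They use the three-term split above, and handle one of its terms by integrating a scalar inequality over actions (their Lemma~11). Here one scalar inequality accounts for the whole round.

\paragraph{Threshold arguments.} Replacing $q$ by $0$ or $K$ according to the sign of $f^\star-\beta$ is the device behind the Neyman--Pearson lemma. In integrated form it reads $\E_Q[f^\star]\ge\beta-K\,\E_\mu[(\beta-f^\star)_+]$, which is weak duality for the conditional value-at-risk formula of \citet{ru}. What we add is that the algorithm's threshold, though computed from $\wh f$ alone, is a good enough dual variable for $f^\star$. The two-point argument for Theorem~\ref{thm:sample} is the classical treatment of monotone estimating equations; see \citet[Lemma~5.10]{vdv}.

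\section{Discussion}

The proof also explains the shape of the sampling density. Its first case needs $p(1+u)\le K$, and its second needs $K\le p(1+u_+)$. Where the predicted loss is above the threshold, these conditions force inverse gap weighting, $p=K/(1+u)$. Where it is below, the smallest value they allow is the cap $p=K$.

\appendix

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

\subsection{Bounding one round}\label{app:one}

Condition on $\cH_t$ and drop $t$ and $x_t$. Let $p$ be the density \eqref{eq:density} and $q$ the density of any $Q\in\cQ_\tau$. Recall that $K=\kappa\tau$, $u=\gamma(\wh f-\beta)$ and $v=\gamma(f^\star-\beta)$. By \eqref{eq:density} and $\kappa\ge1$,
\[
p\,(1+u_+)=K,\qquad 0\le q\le K .
\]
Hence, at each action,
\begin{align*}
\text{if } v\ge0:\qquad (p-q)v&\le pv\le p(1+u)+\tfrac14p(u-v)^2\le K+\tfrac14p(u-v)^2,\\
\text{if } v<0:\qquad (p-q)v&\le (p-K)v=-p\,u_+v\le\tfrac14p(u-v)^2 .
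\end{align*}
The first line uses $s\le1+s^2/4$ with $s=v-u$. The second uses $-4uv\le(u-v)^2$ when $u>0$, and $u_+=0$ otherwise. This proves \eqref{eq:point}.

Now integrate \eqref{eq:point} against the probability measure $\mu$. Both $p$ and $q$ integrate to one, so $\beta$ cancels and
\[
\gamma\bigl(\E_P[f^\star]-\E_Q[f^\star]\bigr)\le K+\frac{\gamma^2}{4}\,\E_P\bigl[(\wh f-f^\star)^2\bigr].
\]
Dividing by $\gamma$ gives \eqref{eq:round}.

\subsection{Finishing the proof}\label{app:finish}

Abbreviate $\wh y_t=\wh f_t(x_t,a_t)$, $y_t^\star=f^\star(x_t,a_t)$ and $y_t=\ell_t(a_t)$. In the identity
\[
(\wh y_t-y_t)^2-(y_t^\star-y_t)^2=(\wh y_t-y_t^\star)^2+2(\wh y_t-y_t^\star)(y_t^\star-y_t),
\]
the last term has mean zero given $\cH_t$ and $a_t$, by Assumption~\ref{asm:real}. The left sides sum to at most $S$, because $f^\star\in\cF$. Therefore $\E\sum_t(\wh y_t-y^\star_t)^2\le\E[S]$.

In \eqref{eq:round}, take the supremum over $Q$, take expectations, and sum over $t$. This gives
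\begin{equation}\label{eq:total}
\regcb(T)\le\frac{T\kappa_\infty\tau}{\gamma}+\frac{\gamma}{4}\,\E[S].
\end{equation}
Put $B=\sqrt{T\tau\kappa_\infty\regsq(T)}$. By Assumption~\ref{asm:oracle} and the choice of $\gamma$, the right side is at most $B/\sqrt8+2B/\sqrt8=3B/\sqrt8\le2B$. \qed

\subsection{A remark on oracles that can fail}\label{app:fail}

\citet{rzm} charge an additive $O(1)$ for an oracle failure of probability $1/T$, and omit this term from their statement. Such a failure can be understood in two ways, and the slack above absorbs it in both. Write $R=\regsq(T)$.
\begin{itemize}
\item Suppose the oracle has an independent random seed, and $\E[S\mid\text{seed}]\le R$ with probability at least $1-1/T$. Apply the proof conditionally on each good seed, and bound the regret by $T$ for the others. The total is at most $3B/\sqrt8+1$, which is at most $5B/\sqrt8<2B$ whenever $B^2\ge2$.
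\item Suppose instead that $S\le R$ with probability at least $1-1/T$. Since $S\le T$ always, $\E[S]\le R+1$. Then \eqref{eq:total} gives a regret of at most $5B/\sqrt8<2B$ whenever $R\ge1$.
\end{itemize}
Under these two readings the statement itself is false without some lower bound on $R$. Take $\cA=\{0,1\}$ with $\mu$ uniform, $\tau=2$, $\kappa_t=\kappa_\infty=1$ and $\ell_t(a)=a$. Let the oracle predict a constant in all rounds with probability $1/T$, and predict $f^\star$ otherwise. Every $R>0$ is then admissible. A constant prediction makes $P_t$ uniform, so the regret is at least $1/2$, whereas $2B\to0$ as $R\to0$. Under Assumption~\ref{asm:oracle} no lower bound is needed.

\section{Proof of Theorem~\ref{thm:sample}}\label{app:sample}

We use the multiplicative Chernoff bounds \citep[Theorem~1.1]{dp}. If $X$ is a sum of independent $[0,1]$-valued random variables, $m=\E[X]$, and $0<\varepsilon\le1$, then
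\[
\Prob\bigl(X\ge(1+\varepsilon)m\bigr)\le e^{-\varepsilon^2m/3},\qquad
\Prob\bigl(X\le(1-\varepsilon)m\bigr)\le e^{-\varepsilon^2m/2}.
\]

The functions $z$ and $z_n$ are continuous and nondecreasing, tend to $0$ as $\beta\to-\infty$, and equal $\tau\ge1$ at $\beta=1$. So both take every value in $(0,1]$. This proves the existence claim, and lets us fix nonrandom points $\beta_{\mathrm{lo}}$ and $\beta_{\mathrm{hi}}$ with $z(\beta_{\mathrm{lo}})=\frac14$ and $z(\beta_{\mathrm{hi}})=1$.

Since $g/\tau\in[0,1]$, the Chernoff bounds apply to $X=nz_n(\beta)/\tau$ at these two points. With $\varepsilon=1$ and $\varepsilon=\frac13$ respectively,
\[
\Prob\bigl(z_n(\beta_{\mathrm{lo}})\ge\tfrac12\bigr)\le e^{-n/(12\tau)}\le\tfrac\delta2,\qquad
\Prob\bigl(z_n(\beta_{\mathrm{hi}})\le\tfrac23\bigr)\le e^{-n/(18\tau)}\le\tfrac\delta2 .
\]
Outside these two events, monotonicity of $z_n$ places every $\beta$ with $z_n(\beta)\in[\frac12,\frac23]$ between $\beta_{\mathrm{lo}}$ and $\beta_{\mathrm{hi}}$. Monotonicity of $z$ then gives $\frac14\le z(\beta)\le1$. \qed

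\end{document}
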